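# ON THE UNIFORM CONVERGENCE OF SAMPLE DISTRIBUTIONS OVER BALLS AND THE DIMENSION OF THE SPACE

Claude

*Autonomous unpublished manuscript*

## 0. Summary

For independent real observations with a common law, the sample distribution function approaches the true one uniformly. Whatever the law, the expected error is at most an absolute constant times $n^{-1/2}$ (Dvoretzky, Kiefer and Wolfowitz, 1956). Varadarajan (1958) showed that almost sure weak convergence of sample distributions persists in every separable metric space. His theorem involves only the topology. We determine how far it can be strengthened towards the uniform statement, when balls replace intervals and the most favourable metric for the topology may be chosen. The answer is as follows (the notation is explained in section 1).

*Let $\mathfrak M$ be a separable metrizable space of topological dimension $N$. For a metric $d$ inducing its topology, let $D_n=\sup_B|\mu_n(B)-\mu(B)|$, where $B$ runs over the closed balls of $d$.*

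*If $N=\infty$, then for every such $d$ there are laws $\mu$ for which $D_n$ eventually exceeds any prescribed sequence tending to zero. If $N<\infty$, some such $d$ gives the rate $n^{-1/2}$ uniformly in $\mu$. For $3\le N<\infty$ the best constant is*

$$\inf_d\ \sup_{\mu,n}\ \sqrt n\,ED_n=\sqrt{\tfrac12\log N}+O\!\left(\frac{\log\log N}{\sqrt{\log N}}\right),$$

*and the least Vapnik–Chervonenkis dimension of the class of balls is $\log_2N+O(\log\log N)$. The implied constants are absolute.*

For the Euclidean metric on $\mathbb R^N$ these two quantities are of order $\sqrt N$ and $N$. Most of the paper is devoted to constructing a metric which does exponentially better.

## 1. Definitions and remarks

Throughout, $\mathfrak M$ is a non-empty separable metrizable space. A metric $d$ on it is *admissible* if it induces the topology. A *ball* is a set $\{y\in\mathfrak M:d(x,y)\le r\}$ with $x\in\mathfrak M$ and $r>0$.

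The mappings $\xi_1,\xi_2,\dots$ into $\mathfrak M$ are independent with common Borel law $\mu$, and $\mu_n$ is the sample distribution of the first $n$ of them. Every ball is a pointwise limit of balls with rational radii and centres in a fixed countable dense set. Thus $D_n$ is a supremum over a countable class, and is measurable.

The *traces* of a class of sets on a finite set $A$ are the intersections of its members with $A$. The class *shatters* $A$ if every subset of $A$ is a trace. Its *VC dimension* is the supremum of the sizes of shattered sets. We write $V(d)$ for the VC dimension of the balls, and put

$$K(d)=\sup_{\mu,n}\sqrt n\,ED_n .$$

The infima of these over admissible metrics are the topological invariants $V(\mathfrak M)$ and $K(\mathfrak M)$. Sets $B_1,\dots,B_N$ are *independent* if all $2^N$ patterns of membership in them occur.

On $\mathbb R^q$, $|\cdot|$ is the maximum norm. For real $z$, $\|z\|$ is the distance to the nearest integer. The letter $C$ denotes absolute constants.

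The earlier work on balls known to us keeps the metric fixed. Topsøe, Dudley and Hoffmann-Jørgensen (1976) give examples concerning uniformity over balls in Banach spaces. Davies (1971) shows that balls need not determine a measure; see also van Delft (2026). Wang et al. (2021) use the measures of balls as a distribution function, and prove Glivenko–Cantelli and Donsker theorems under entropy or VC hypotheses. Bounds on $V(d)$ for particular metrics are given by Driemel et al. (2019) and Bhusal et al. (2026).

Euclidean balls in $\mathbb R^q$ have VC dimension $q+1$ (Dudley, 1979). With the embedding theorem quoted below, this gives $V(\mathfrak M)\le2N+2$ and $K(\mathfrak M)\le C\sqrt{N+1}$, and we know of no better earlier bounds. The idea of recovering dimension by minimizing a metric quantity over admissible metrics goes back to Pontrjagin and Schnirelmann (1932).

We shall use the following known results.

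(a) A separable metrizable space which is a countable union of closed sets of dimension $\le0$ has dimension $\le0$. One which is a union of $N$ sets of dimension $\le0$ has dimension $\le N-1$. One of dimension $N$ embeds in $[0,1]^{2N+1}$ (Hurewicz and Wallman, 1941).

(b) A class of VC dimension at most $V$ has at most $(k+1)^V$ traces on $k$ points (Sauer, 1972).

(c) Let $Z_1,\dots,Z_J$ each be $\sqrt n$ times the centred mean of $n$ observations with values in $[0,1]$. The observations may be independent, or drawn without replacement from a finite population. Then $Ee^{\lambda Z_j}\le e^{\lambda^2/8}$ for all real $\lambda$ (Hoeffding, 1963), and hence $E\max_j|Z_j|\le\sqrt{\frac12\log 2J}$.

(d) Suppose a countable class of measurable sets has VC dimension at most $V$, where $V\ge1$, and its members have measure at most $\varepsilon\le1$. Then

$$\sqrt n\,E\sup_A|\mu_n(A)-\mu(A)|\le C\sqrt{V\varepsilon\log(2/\varepsilon)}+\frac{CV\log(2/\varepsilon)}{\sqrt n}.$$

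This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), combined with the covering bound of Haussler (1995). The left side is also at most $\sqrt n$, so it is always at most $C\sqrt V$.

## 2. Theorems

We begin with the lower bounds. The first proof adapts Nöbeling's classical idea of detecting dimension by coordinate projections.

**Theorem 1:** *If $\dim\mathfrak M\ge N\ge1$, every admissible metric has $N$ independent balls.*

*Proof:* Suppose that $d$ has no $N$ independent balls. Then for any centres $a_1,\dots,a_N$ the image of $y\mapsto(d(a_i,y))_{i\le N}$ is nowhere dense in $\mathbb R^N$. Indeed, if it were dense in an open box with centre $(r_i)$, the balls with centres $a_i$ and radii $r_i$ would be independent.

Let $(a_i,j_i)_{i\ge1}$ enumerate all pairs consisting of a point of a countable dense set and a positive integer. By Baire's theorem in $\prod_i[1/(j_i+1),1/j_i]$, there are $r_i$ in these intervals such that no point satisfies $d(a_i,y)=r_i$ for $N$ distinct indices $i$. The sets $U_i=\{y:d(a_i,y)<r_i\}$ form a base, and still do so when finitely many indices are omitted.

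For $0\le j<N$, let $M_j$ be the set of points satisfying exactly $j$ of the equations $d(a_i,y)=r_i$. Given a set $F$ of $j$ indices, the points of $M_j$ satisfying the equations indexed by $F$ form a closed subset of $M_j$. On this subset every $U_i$ with $i\notin F$ is relatively open and closed, so the subset has dimension $\le0$. By (a), $\dim M_j\le0$ and $\dim\mathfrak M\le N-1$, a contradiction. ∎

**Theorem 2:** *Let $d$ be any admissible metric on $\mathfrak M$.*

*(i) If $\dim\mathfrak M\ge N\ge3$, then*

$$V(d)\ge\lfloor\log_2N\rfloor,\qquad K(d)\ge\sqrt{\tfrac12\log N}-C\,\frac{\log\log N}{\sqrt{\log N}} .$$

*(ii) If $\dim\mathfrak M=\infty$ and $0<\varepsilon_n\to0$, there is a discrete law $\mu$ such that $ED_n\ge\varepsilon_n$ for all large $n$, and almost surely $D_n\ge\varepsilon_n$ for all large $n$.*

*Proof:* (i) Take $N$ independent balls. If $2^k\le N$, index $2^k$ of them as $B_S$, $S\subset\{1,\dots,k\}$. Choose $y_i$ lying in $B_S$ exactly when $i\in S$. The points $y_1,\dots,y_k$ are shattered.

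Next choose one point with each of the $2^N$ patterns, and let $\mu$ be uniform on these points. The indicators of the $N$ balls are then independent fair coins. By the central limit theorem and Fatou's lemma, $K(d)\ge\frac12E\max_{i\le N}|G_i|$ with $G_i$ independent standard normal. This expected maximum is $\sqrt{2\log N}+O(\log\log N/\sqrt{\log N})$.

(ii) By (i), arbitrarily large sets are shattered, and the rest is a standard symmetrization. Choose $n_1<n_2<\cdots$ with $\varepsilon_n+n^{-1/3}\le4^{-j-2}$ for $n>n_j$. Let $A_j$ be a shattered set of $2n_j$ points, let $\nu_j$ be uniform on it, and put $\mu=\sum_{j\ge1}2^{-j}\nu_j$.

Fix $n$ with $n_{j-1}<n\le n_j$. Take an independent second sample $\xi'_1,\dots,\xi'_n$, with sample distribution $\mu_n'$. Let $I$ be the set of $i\le n$ for which both $\xi_i$ and $\xi_i'$ lie in $A_j$. Having fixed one ball for each trace on $A_j$, let $B$ be the ball with trace $\{\xi_i:i\in I\}$. Given $I$ and the pairs indexed by $I$, the ball $B$ is fixed and every other pair $(\xi_i,\xi'_i)$ has a symmetric law. Therefore

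$$2ED_n\ge E[\mu_n(B)-\mu'_n(B)]\ge P\big(\xi_1\in A_j,\ \xi_1'\in A_j\setminus\{\xi_1,\dots,\xi_n\}\big)\ge\tfrac12\,4^{-j}.$$

So $ED_n\ge\varepsilon_n+n^{-1/3}$ for $n>n_1$. The bounded differences inequality gives $P(D_n<\varepsilon_n)\le\exp(-2n^{1/3})$, which is summable. ∎

The upper bound requires two lemmas. The first provides a notion of closeness on the lattice whose complexity does not grow with the dimension. In the language of Alon et al. (2021), it disambiguates the partial relation "very near or very far".

**Lemma 1:** *Let $\kappa=2^{19}$. For every $q\ge1$ there are an injective function $\theta:\mathbb Z^q\to\mathbb R$, a symmetric relation $R$ on $\mathbb Z^q$ and an integer $L\ge2$ such that:*

*(R1) $|x-y|\le2$ implies $xRy$, and $xRy$ implies $|x-y|\le L$;*

*(R2) if $xRy$, $|y-y'|\le1$ and $\theta(y)\le\theta(y')$, then $xRy'$;*

*(R3) the sets $\{y:xRy\}$, $x\in\mathbb Z^q$, shatter no set of $\kappa$ points.*

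*Proof:* We shall compare $x$ and $y$ one coordinate at a time. The outcome of each comparison fixes the scale of the next.

*Step 1: the function $\theta$.* We reverse binary digits, in the manner of van der Corput. Put

$$e_j(x)=\sum_{i=1}^q2^{i-1}\big(\lfloor x_i/2^j\rfloor\bmod2\big),\qquad\theta(x)=\frac18+\frac18\sum_{j\ge0}e_j(x)\,2^{-(q+1)(j+1)} .$$

Then $\frac18\le\theta\le\frac3{16}$. If $0<|x-y|<2^J$, the first $j$ with $e_j(x)\ne e_j(y)$ is less than $J$. The later terms cancel at most half of its contribution, so $|\theta(x)-\theta(y)|\ge2^{-(q+1)J}/16$. Hence, for every $\Delta\ge1$,

$$\gamma(\Delta)=\inf\{|\theta(x)-\theta(y)|:0<|x-y|\le\Delta\}\in(0,\tfrac1{16}].$$

*Step 2: cells on the line.* For real $z$ and $\tau\in[\frac18,\frac3{16}]$, define the integer

$$c(z,\tau)=\begin{cases}2j&\text{if }|z-j|\le\tau,\\2j+1&\text{if }j+\tau<z<j+1-\tau\end{cases}\qquad(j\in\mathbb Z).$$

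Call integers $a,b$ *linked* if $|a-b|\le1$, or if both are even and $|a-b|=2$. Give a linked pair the label

$$\ell(a,b)=5\cdot(\text{number of even entries of }(a,b))+\big((a+b)\bmod5\big)\in\{0,\dots,14\}.$$

The label is symmetric, and is injective in $b$ for fixed $a$. If $a,b$ are linked, $b$ is odd and $b'=b\pm1$, then $a,b'$ are linked and $\ell(a,b')>\ell(a,b)$.

For $b=c(z,\tau)$ and $b'=c(z',\tau')$, the definitions give three facts.

1. If $|z-z'|\le\frac18$, then $b,b'$ are linked.
2. If $b,b'$ are linked, then $|z-z'|\le2$.
3. If $|z-z'|\le\tau'-\tau$, then either $b'=b$, or $b$ is odd and $b'=b\pm1$.

*Step 3: the relation.* Order the words $w$ of length $|w|\le q$ over $\{0,\dots,14\}$ lexicographically, each word preceding its extensions. In this order define

$$\Delta_w=4\max\big(\{1\}\cup\{s_u:u<w\}\big),\qquad s_w=\Delta_w/\gamma(\Delta_w)\ge16\Delta_w .$$

Both sequences increase. Let $s_w^*$ be the largest $s_u$ with $u$ equal to or extending $w$. Then

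$$4s_w^*\le\Delta_{w'}\quad\text{if }w<w'\text{ and }w\text{ is not a prefix of }w'.\tag1$$

For $|w|<q$ put $c_w(x)=c(x_{|w|+1}/s_w,\theta(x))$. Define symmetric relations $R_w$ by backward induction on $|w|$. If $|w|=q$, all pairs are related. Otherwise $xR_wy$ means that $c_w(x),c_w(y)$ are linked and $xR_{w\ell}y$, where $\ell$ is their label. Let $R$ be the relation of the empty word. Facts 1 and 2 give

$$\max_{j>|w|}|x_j-y_j|\le s_w/8\ \Longrightarrow\ xR_wy\ \Longrightarrow\ \max_{j>|w|}|x_j-y_j|\le2s_w^*,\tag2$$

an empty maximum being zero. This proves (R1).

Property (R2) is a special case of the following:

$$xR_wy,\quad|y-y'|\le\Delta_w,\quad\theta(y)\le\theta(y')\quad\Longrightarrow\quad xR_wy'.\tag3$$

We prove (3) by backward induction, and may suppose that $|w|<q$ and $y\ne y'$. Then $\theta(y')-\theta(y)\ge\gamma(\Delta_w)\ge|y-y'|/s_w$, so fact 3 applies. If $c_w(y')=c_w(y)$, we use the induction hypothesis. Otherwise $c_w(x),c_w(y')$ are linked, with a label $\ell'$ greater than the label $\ell$ of $c_w(x),c_w(y)$. For $j>|w|+1$, (1) and (2) give

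$$|x_j-y_j'|\le2s^*_{w\ell}+\Delta_w\le2\Delta_{w\ell'}\le s_{w\ell'}/8 .$$

Thus $xR_{w\ell'}y'$ by (2), which proves (3).

*Step 4: proof of (R3).* Suppose that a set $Y$ of $\kappa$ points is shattered. Then there is a set $X$ of $\kappa$ points such that the matrix on $X\times Y$, with entry $1$ at related pairs and $-1$ elsewhere, is a Hadamard matrix. Its operator norm is $\sqrt\kappa$. So its sum over $A\times B$ is at most $\sqrt{\kappa\,\#A\,\#B}$ in absolute value (Lindsey's lemma). Call a subset of $X$ or of $Y$ *large* if it has at least $\kappa/320$ points. Since $320/\sqrt\kappa<\frac12$,

$$\text{if }A\subset X,\ B\subset Y\text{ are large, the proportion of related pairs in }A\times B\text{ lies in }[\tfrac14,\tfrac34].\tag4$$

Say that $(x,y)$ *reaches* $w$ if the recursion defining $xRy$ passes through $w$. In that case $xRy$ is equivalent to $xR_wy$. Moreover $xRy$ then implies $|x-y|\le2s_w^*$, by (2) and by fact 2 at the prefixes of $w$.

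Start with $X_0=X$, $Y_0=Y$ and the empty word $w_0$. Suppose that $X_i$ and $Y_i$ both have more than $\kappa/2$ points, and that all pairs in $X_i\times Y_i$ reach a word $w_i$ of length $i$. By (4), $i<q$. Divide $X_i$ and $Y_i$ into classes according to the value of $c_{w_i}$. Keep a largest class $X_{i+1}$ and a largest class $Y_{i+1}$, and discard the others.

By (4), some point of $Y_i$ is related to at least a quarter of $X_i$, and the points related to it lie in at most five classes. So $\#X_{i+1}\ge\kappa/40$, and likewise $\#Y_{i+1}\ge\kappa/40$. By (4) again, $X_{i+1}\times Y_{i+1}$ contains a related pair. Hence the two retained values of $c_{w_i}$ are linked, and all pairs in $X_{i+1}\times Y_{i+1}$ reach the same word $w_{i+1}$.

The process stops at some $e\le q$, when $X_e$ or $Y_e$ has at most $\kappa/2$ points. By symmetry we may suppose that $Y_e$ does. Partition $Y$ into $Y_e$ and the discarded classes. Every part has at most $\kappa/2$ points, since a discarded class is no larger than the class retained at the same step.

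Remove the discarded classes whose value was not linked to the value retained on the side of $X$. Their points are related to no point of $X_e$, so by (4) there are fewer than $\kappa/320$ of them.

For each remaining part $Z$, all pairs in $X_e\times Z$ reach a common word $w(Z)$. For $Z=Y_e$ we take $w_e$. For a class discarded from $Y_i$ we take the word of length $i+1$ that is reached, which extends $w_i$ and differs from $w_{i+1}$. By the injectivity of labels these words are distinct, and none is a prefix of another.

List the remaining parts in the order of their words. Let $Y^-$ be the union of the shortest initial list containing at least $\kappa/8$ points, and $Y^+$ the union of the rest. Then $\#Y^-\le5\kappa/8$ and $\#Y^+\ge\kappa/4$. By (4), some $y\in Y^-$ is related to every point of a set $X'\subset X_e$ with $\#X'\ge\kappa/160$.

Let $w$ be the word of the part containing $y$. Take any $y'\in Y^+$, and let $w'$ be the word of its part. For $x,x'\in X'$, (1) gives $|x-x'|\le4s_w^*\le\Delta_{w'}$. By (3) and symmetry,

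$$xRy'\ \text{ and }\ \theta(x)\le\theta(x')\quad\Longrightarrow\quad x'Ry' .$$

Let $x_0$ be a median point of $X'$ with respect to $\theta$. A point of $Y^+$ related to $x_0$ is related to the whole upper half of $X'$. A point of $Y^+$ unrelated to $x_0$ is unrelated to the whole lower half. One of these two kinds makes up at least half of $Y^+$. We obtain large sets between which either all pairs or no pairs are related, contrary to (4). ∎

The second lemma is a metrization argument of a familiar kind. It allows us to disregard the triangle inequality.

**Lemma 2:** *Let $Z$ be a compact metrizable space. Let $\rho:Z\times Z\to[0,1]$ be continuous, symmetric, and zero exactly on the diagonal. Then $\varphi\circ\rho$ is an admissible metric for some increasing homeomorphism $\varphi$ of $[0,\infty)$.*

*Proof:* By compactness we can choose positive numbers $r_0=1$ and $r_{j+1}\le r_j/3$ such that $\rho(x,z)\le r_{j+1}$ implies $|\rho(x,y)-\rho(z,y)|\le r_j/2$ for all $y$. Put $\varphi(0)=0$ and $\varphi(r_j)=2^{-j/2}$. Let $\varphi$ be affine between consecutive $r_j$ and on $[r_1,\infty)$. It is concave.

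For the triangle inequality we may suppose that $t=\rho(x,z)$ and $s=\rho(z,y)$ satisfy $0<t\le s$. If $t>r_2$, then $\varphi(s)+\varphi(t)\ge1\ge\varphi(\rho(x,y))$. Otherwise $r_{j+2}<t\le r_{j+1}$ for some $j$, and $\rho(x,y)\le s+r_j/2$. By concavity,

$$\varphi(s+r_j/2)-\varphi(s)\le\varphi(t+r_j/2)-\varphi(t)\le\varphi(r_j)-\varphi(t)\le\varphi(t).$$

Finally, a continuous metric on a compact space is admissible. ∎

**Theorem 3:** *For every $q\ge1$, the cube $[0,1]^q$ has an admissible metric $d_q$ whose balls have at most $q(k+1)^{\kappa+6}$ traces on any set of $k$ points.*

*Proof: Step 1: one scale.* With $R$ as in Lemma 1, define for $x,y\in\mathbb R^q$

$$\delta(x,y)=\min\{\max(|x-u|,|y-v|):uRv\}.$$

This function is continuous and symmetric. By (R1), $\delta\le\frac12$ when $|x-y|\le1$, and $\delta\ge1$ when $|x-y|\ge L+2$.

From now on $t$ ranges over $[\frac58,\frac78)$. For real $z$, let $S_t(z)$ be the set of integers within $t$ of $z$. It consists of one integer or two consecutive integers. As $t$ increases it changes at most once, at $t=1-\|z\|$. For $y\in\mathbb R^q$, let $u_t(y)$ be the point of $\prod_iS_t(y_i)$ with the greatest value of $\theta$. By (R2) and symmetry,

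$$\delta(x,y)\le t\iff u_t(x)\,R\,u_t(y).\tag5$$

*Step 2: scales in general position.* Fix real numbers $\alpha_{m,i}$ ($m\ge1$, $1\le i\le q$) which together with $1$ are linearly independent over the rationals. We shall choose positive rationals $1=h_0>h_1>\cdots$, and put

$$T_my=(y_i/h_m+\alpha_{m,i})_{i\le q},\qquad g_{m,i}(y)=\|(T_my)_i\|.$$

A *tie* is a pair $(m,\{i,j\})$ with $i\ne j$, and $m$ is its *level*. Its *defect* at $y$ is $|g_{m,i}(y)-g_{m,j}(y)|$. A set of ties is *acyclic* if at each level its edges $\{i,j\}$ form a forest.

The defects of an acyclic set of $q+1$ ties cannot all vanish at one point $y$. If they did, each tie would give, with a suitable sign,

$$(y_i\pm y_j)/h_m+(\alpha_{m,i}\pm\alpha_{m,j})\in\mathbb Z .$$

The $q+1$ rational linear forms in $y$ are dependent. So a non-trivial rational combination of the numbers $\alpha_{m,i}\pm\alpha_{m,j}$ would be rational. The ties with non-zero coefficients form forests, and a leaf of one of them gives an $\alpha_{m,i}$ occurring exactly once. This contradicts the choice of the $\alpha_{m,i}$.

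Suppose $h_1,\dots,h_m$ have been chosen. By compactness there is $\beta_m\in(0,\frac18]$ with the following property:

$$\text{at each }y\in[0,1]^q,\text{ every acyclic set of }q+1\text{ ties of levels}\le m\text{ has a member with defect}>\beta_m.\tag6$$

Take $\beta_0=\frac18$, and for each $m\ge0$ choose $h_{m+1}\le\beta_mh_m/(L+2)$.

*Step 3: the metric.* On the cube, let $\psi_m(x,y)$ be $4\delta(T_mx,T_my)-\frac52$ truncated to $[0,1]$, and put $\rho=\sum_{m\ge1}2^{-m}\psi_m$. We have $\psi_m=0$ when $|x-y|\le h_m$, and $\psi_m=1$ when $|x-y|\ge(L+2)h_m$. So Lemma 2 applies to $\rho$. Let $d_q$ be the resulting metric.

If $\psi_m(x,y)>0$, then $\psi_l(x,y)=1$ for all $l>m$. Hence for $0\le\sigma<1$, the inequality $\rho\le2^{-m}(1+\sigma)$ is equivalent to $\psi_m\le\sigma$. The balls of $d_q$ are therefore the whole cube and the sets

$$B_{m,t}(x)=\{y\in[0,1]^q:\delta(T_mx,T_my)\le t\},$$

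which we call balls of level $m$. Within the cube,

$$\{y:|y-x|\le h_m\}\subset B_{m,t}(x)\subset\{y:|y-x|\le(L+2)h_m\}.\tag7$$

In particular, a ball of level $m$ has diameter at most $h_{m-1}$. Here and in the rest of this proof, distances refer to the maximum norm.

*Step 4: critical levels.* Fix a set $A$ of $k\ge1$ points. By (5), (R3) and (b), the following holds for each $G\subset A$:

$$\text{balls }B_{m,t}(x)\text{ giving the same map }y\mapsto u_t(T_my)\text{ on }G\text{ have at most }(k+1)^\kappa\text{ traces on }G.\tag8$$

Call $m$ *critical* if the distance between some two points of $A$ lies in $(h_{m+1},h_{m-1}]$. There are at most $k^2$ critical levels. At a given level, the map in (8) takes at most $qk+1$ forms on $A$ as $t$ varies. So the critical levels contribute at most $q(k+1)^{\kappa+3}$ traces.

*Step 5: the other levels.* If $m$ is not critical, the relation $|y-y'|\le h_{m-1}$ on $A$ coincides with $|y-y'|\le h_{m+1}$, and is an equivalence relation. Call its classes *clusters*. A ball of level $m$ meets at most one of them. Every cluster has the form $\{y\in A:|y-y_0|\le|y_1-y_0|\}$ with $y_0,y_1\in A$. So at most $k^2$ sets occur as clusters at all levels together.

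Fix such a set $G$, and let $\mathcal L$ be the set of non-critical levels at which it is a cluster. We count the traces on $G$ of the balls with levels in $\mathcal L$.

For $m\in\mathcal L$, let $H_{m,i}$ be the smallest closed interval containing $(T_my)_i$ for all $y\in G$. Its length is at most $\operatorname{diam}G/h_m\le\frac1{16}$. Call $i$ *active* at $(m,t)$ if $H_{m,i}$ contains a point $z$ with $\|z\|=1-t$. For fixed $m$ and $i$, the values of $t$ at which this happens form an interval. Call $(m,\{i,j\})$ a *tie of $G$* if $m\in\mathcal L$ and $i,j$ are both active at $(m,t)$ for some $t$. The defect of such a tie at any point of $G$ is at most $2\operatorname{diam}G/h_m$.

An acyclic set of ties of $G$ has at most $q$ members. For suppose it had $q+1$ members, with greatest level $m^*$. Since $\operatorname{diam}G\le h_{m^*+1}$, all their defects at a point of $G$ would be at most $2h_{m^*+1}/h_{m^*}\le\beta_{m^*}$, contrary to (6).

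Say that $i$ is *tied* at level $m$ if it occurs in a tie of $G$ of that level, and let $n_m$ be the number of such $i$. A maximal acyclic set of ties of $G$ involves every tied coordinate at its level, since otherwise a tie could be added to it. Consequently

$$\sum_{m\in\mathcal L}n_m\le2q.\tag9$$

Let $U_m$ be the set of $t$ at which some coordinate tied at level $m$ is active. It is a union of at most $n_m$ intervals, and every coordinate active at a point of $U_m$ is tied. For $y\in G$, the set $S_t((T_my)_i)$ can change only at a value of $t$ at which $i$ is active. So there are at most $kn_m$ changes within $U_m$, and the map in (8) takes at most $(k+1)n_m$ forms for $t\in U_m$. By (8) and (9), all pairs $(m,t)$ with $m\in\mathcal L$ and $t\in U_m$ together contribute at most $2q(k+1)^{\kappa+1}$ traces on $G$.

If $t\notin U_m$, at most one coordinate is active. The function $z\mapsto S_t(z)$ is locally constant except where $\|z\|=1-t$. These exceptional points are at least $\frac14$ apart, and at each of them the function agrees with its value on one side. Thus $S_t$ is constant on $H_{m,i}$ if $i$ is inactive. If $i$ is active, $H_{m,i}$ splits into at most two intervals on which $S_t$ is constant. By (5), the trace is then an initial or a final segment of $G$ in the order of one coordinate. There are at most $2q(k+1)$ such sets, independently of the level.

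Adding the contributions, including that of the whole cube, we find at most $6q(k+1)^{\kappa+3}\le q(k+1)^{\kappa+6}$ traces on $A$. ∎

In view of Davies's example, we check that convergence on these balls implies weak convergence. The averaging argument is of the kind used by Aldaz (2019).

**Lemma 3:** *Let $\mathfrak M\subset[0,1]^q$ carry the metric $d_q$. If probability measures $\nu_n,\mu$ on $\mathfrak M$ satisfy $\nu_n(B)\to\mu(B)$ for every ball $B$, then $\nu_n$ converges weakly to $\mu$.*

*Proof:* Regard the measures as measures on the compact closure $Z$ of $\mathfrak M$, and let $\nu$ be the weak limit of a subsequence. For $x\in\mathfrak M$, the function $d_q(x,\cdot)$ has the same distribution under $\mu$ and $\nu$. By continuity this holds for all $x\in Z$. So $\mu$ and $\nu$ agree on the sets $B_m(x)=B_{m,5/8}(x)\cap Z$, $x\in Z$.

Put $\lambda=\mu+\nu$. For $x$ in its support, let $A_mf(x)$ be the $\lambda$-average of $f$ over $B_m(x)$. By symmetry and Fubini's theorem, the norm of $A_m$ on $L^1(\lambda)$ is at most

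$$\sup_y\int_{B_m(y)}\frac{d\lambda(x)}{\lambda(B_m(x))}\le(2L+4)^q .$$

Indeed, by (7), $B_m(y)$ is covered by $(2L+4)^q$ cubes of side $h_m$, and each contributes at most $1$ to the integral.

Since $A_mf\to f$ in $L^1(\lambda)$ for continuous $f$, the same holds for every integrable $f$. For $f=d\mu/d\lambda$ we have $A_mf=\frac12$. Hence $f=\frac12$ and $\nu=\mu$. This proves weak convergence on $Z$, and the criterion by closed sets transfers it to $\mathfrak M$. ∎

It remains to pass from the number of traces to the sample error without losing a constant factor.

**Lemma 4:** *If $q\ge3$ and the balls of an admissible metric $d$ have at most $q(k+1)^{\kappa+6}$ traces on any $k$ points, for every $k$, then*

$$V(d)\le\log_2q+C\log\log q,\qquad K(d)\le\sqrt{\tfrac12\log q}+C\,\frac{\log\log q}{\sqrt{\log q}} .$$

*Proof:* After adjusting $C$ we may suppose that $q\ge16$. Put $\Lambda=\log q$. If $k$ points are shattered, then $2^k\le q(k+1)^{\kappa+6}$. This gives first $k\le C\Lambda$, and then the stated bound on $V(d)$. The differences $B\setminus B'$ of two balls have at most $q^2(k+1)^{2\kappa+12}$ traces on $k$ points, so their VC dimension is also at most $C\Lambda$. In what follows we use the countable class of balls from section 1.

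Suppose first that $n<\Lambda^4$, and put $k=n\lceil\Lambda^2\rceil$. By (d), $\sqrt n\,ED_k\le C/\sqrt\Lambda$. By exchangeability, the law of $\sup_B|\mu_n(B)-\mu_k(B)|$ is unchanged if $\mu_n$ is formed by drawing $n$ of $\xi_1,\dots,\xi_k$ without replacement. Given these $k$ points, the number $J$ of traces satisfies $\log2J\le\Lambda+C\log\Lambda$. So (c) gives

$$\sqrt n\,ED_n\le\sqrt{\tfrac12(\Lambda+C\log\Lambda)}+C/\sqrt\Lambda .\tag{10}$$

Now suppose that $n\ge\Lambda^4$, and put $\varepsilon=\Lambda^{-4}$. We use the packing argument of Dudley (1978). Let $J\ge2$ balls have pairwise symmetric differences of measure greater than $\varepsilon$. With positive probability they have distinct traces on a sample of size $\lceil2\varepsilon^{-1}\log J\rceil$. Hence

$$J\le q(2+2\Lambda^4\log J)^{\kappa+6}.$$

This gives first $\log J\le C\Lambda$, and then $\log2J\le\Lambda+C\log\Lambda$.

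Take a maximal family of balls separated in this way. Every ball $B$ differs from a member $B'$ of the family by sets $B\setminus B'$ and $B'\setminus B$ of measure at most $\varepsilon$. Apply (c) to the family and (d) to the differences. The differences contribute at most

$$C\sqrt{\Lambda^{-3}\log\Lambda}+C\Lambda^{-1}\log\Lambda\le C/\sqrt\Lambda,$$

so (10) holds again. The bound on $K(d)$ follows from (10). ∎

These results combine into the main theorem.

**Theorem 4:** *Let $\mathfrak M$ be a non-empty separable metrizable space of dimension $N$. Each of $K(\mathfrak M)$ and $V(\mathfrak M)$ is finite if and only if $N$ is finite. If $3\le N<\infty$, then*

$$\Big|K(\mathfrak M)-\sqrt{\tfrac12\log N}\Big|\le C\,\frac{\log\log N}{\sqrt{\log N}},\qquad\lfloor\log_2N\rfloor\le V(\mathfrak M)\le\log_2N+C\log\log N .$$

*Both upper bounds hold for a single admissible metric. For this metric, convergence of probability measures on all balls implies weak convergence.*

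*Proof:* The lower bounds, and the case $N=\infty$, follow from Theorem 2. If $N<\infty$, put $q=2N+3$, embed $\mathfrak M$ in $[0,1]^q$ by (a), and restrict to it the metric $d_q$ of Theorem 3. Its balls are intersections of $\mathfrak M$ with balls of the cube, so Lemma 4 applies. Since $\log q=\log N+O(1)$ for $N\ge3$, the upper bounds follow. The last assertion is Lemma 3. ∎

## 3. Concluding remarks and an open problem

Infinite dimension rules out a rate, but it does not rule out uniform convergence for a well chosen metric. To see this, embed $\mathfrak M$ in the Hilbert cube with $d(x,y)=\max_i2^{-i}|x_i-y_i|$. Given $\mu$ and $\varepsilon>0$, let $F$ be the finite set of atoms of mass at least $\varepsilon$. Cover the cube by finitely many open sets $U_j$ with $\mu((U_j\cap\mathfrak M)\setminus F)<\varepsilon$. All balls of radius below some $r_0>0$ lie in one of the $U_j$. By the strong law, applied to the points of $F$ and the sets $U_j\setminus F$, the upper limit of the greatest error over these balls is almost surely at most $\varepsilon$. The remaining balls are boxes in a fixed finite set of coordinates, and convergence over them is uniform by the classical theorem. Thus $D_n\to0$ almost surely for every $\mu$. By Theorem 2, when $\dim\mathfrak M=\infty$ no admissible metric adds to this a rate valid for all laws.

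The absolute constants in Theorem 4 are very large, and the metric $d_q$ is far from any norm. The theorem identifies the limit set by the topology, and is not offered as a practical procedure.

Our bounds for $V(\mathfrak M)$ differ by a term of order $\log\log N$. Does

$$\frac{V([0,1]^N)-\log_2N}{\log_2\log_2N}$$

have a limit, and if so what is it? We also do not know whether two spaces of the same finite dimension can have different values of $V$.

## References

ALDAZ, J. M. (2019): Boundedness of averaging operators on geometrically doubling metric spaces. *Ann. Acad. Sci. Fenn. Math.*, 44.

ALON, N., HANNEKE, S., HOLZMAN, R. and MORAN, S. (2021): A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

BHUSAL, G., DO, D., MERKURJEV, E., MILLER, K. and WOJTOWYTSCH, S. (2026): VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337.

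CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014): Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42, 1564.

DAVIES, R. O. (1971): Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 157.

DRIEMEL, A., NUSSER, A., PHILLIPS, J. M. and PSARROS, I. (2019): The VC dimension of metric balls under Fréchet and Hausdorff distances. arXiv:1903.03211.

DUDLEY, R. M. (1978): Central limit theorems for empirical measures. *Ann. Probab.*, 6, 899.

DUDLEY, R. M. (1979): Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Adv. Math.*, 31, 306.

DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956): Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 27, 642.

HAUSSLER, D. (1995): Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 217.

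HOEFFDING, W. (1963): Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13.

HUREWICZ, W. and WALLMAN, H. (1941): *Dimension Theory*, Princeton University Press.

PONTRJAGIN, L. and SCHNIRELMANN, L. (1932): Sur une propriété métrique de la dimension. *Ann. of Math.*, 33, 156.

SAUER, N. (1972): On the density of families of sets. *J. Combin. Theory Ser. A*, 13, 145.

TOPSØE, F., DUDLEY, R. M. and HOFFMANN-JØRGENSEN, J. (1976): Two examples concerning uniform convergence of measures w.r.t. balls in Banach spaces. *Lecture Notes in Math.*, 566, 141.

VAN DELFT, A. (2026): Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698.

VARADARAJAN, V. S. (1958): On the convergence of sample probability distributions. *Sankhyā*, 19, 23.

WANG, X., ZHU, J., PAN, W., ZHU, J. and ZHANG, H. (2021): Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.
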